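# Admissibility under Several Losses and the Product Structure of Estimators of Poisson Means

Claude

*Autonomous unpublished manuscript*

**Summary.** We ask which estimators of $p\ge2$ Poisson means are admissible for more than one of the losses $L_{-k}=\sum\lambda_i^{-k}(d_i-\lambda_i)^2$, $k\ge0$. We consider rules of finite risk with $d_i(x)>0$ for $x_i>0$. Admissibility for $L_0$ and $L_{-1}$ forces $d_i(x)$, for $x_i>0$, to be a product of functions of the totals of the subsets containing $i$. Under a linear growth condition, any two exponents at distance at most 2 force this factorization wherever all counts are at least 2. The distance 2 is sharp. For a proper prior on the open orthant with all moments finite, the $L_{-1}$ Bayes rule (set to zero at zero counts) is admissible for every $k$ if and only if the posterior at $x=0$ is a log-linear model with independent effects. For products of Clevenson–Zidek factors and integer $k$, the associated birth and death chain gives a finite, necessary and sufficient test of admissibility.

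## § 1. Introduction

Let $X_1,\dots,X_p$ be independent Poisson variables with means $\lambda_i>0$. An estimator $d:\mathbb Z_+^p\to[0,\infty)^p$ is to be judged by one of the losses
$$L_{-k}(d,\lambda)=\sum_i\lambda_i^{-k}(d_i-\lambda_i)^2,\qquad k\ge0 .$$
For $p=1$ the choice of $k$ has no effect on admissibility. For $p\ge2$ it does: $d(x)=x$ is inadmissible for $L_{-1}$ when $p\ge2$ (Clevenson and Zidek, 1975), but for $L_0$ only when $p\ge3$ (Peng, 1975).

Johnstone (1986) showed, under side conditions, that admissibility for $L_{-1}$ is equivalent to recurrence of a reversible birth and death chain on $\mathbb Z_+^p$. His sharpest results concern the simplex symmetric rules $\Phi(\sum x_i)x$. In his Remark 4.4, rules of this same form reappear as generalized Bayes rules for $L_0$, with different priors and different chains. This is unexpected, because the two losses impose different integrability conditions on an estimator. It suggests the question studied here: *which estimators are admissible for two of these losses, or for all of them?* The answer explains the recurrence of the simplex symmetric form, and gives a decision theoretic characterization of log-linear models.

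Earlier work on the choice of loss has mainly concerned domination of the usual estimator. See Brown (1975) for location parameters, and Tsui and Press (1982), Hwang (1982) and Stoltenberg and Hjort (2019) for Poisson means. Rukhin (1978) described the one-parameter problems whose Bayes rule is the same for all even losses. Closest in method are Brown and Farrell (1985a, b), who represented the admissible rules for a single loss as quotients of moments and used this to classify the linear ones. Hara and Takemura (2005) constructed admissible shrinkage rules within decomposable log-linear models. Here $\lambda$ is unrestricted, and the log-linear structure is a conclusion. We know of no earlier description of the rules admissible for two losses.

**Outline of Results.** Write $\Lambda=\sum\lambda_i$, $\lambda^x=\prod\lambda_i^{x_i}$, $x!=\prod x_i!$ and $|x|=\sum x_i$. Let $e_i$ be the unit vectors, $\mathbf 1=\sum e_i$ and $\mathbf 2=2\cdot\mathbf 1$. Inequalities between vectors are coordinatewise. The letters $S,T$ denote nonempty subsets of $\{1,\dots,p\}$, and $x_S=\sum_{i\in S}x_i$. Unless stated otherwise $p\ge2$. The estimator under study always has everywhere finite risk, a property which does not depend on $k$, and satisfies
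$$d_i(x)>0\quad\text{whenever }x_i>0. \tag{1.1}$$

The first result is elementary and needs no further condition.

**1.1. Theorem.** *If $d$ satisfies* (1.1) *and is admissible for both $L_0$ and $L_{-1}$, there are positive functions $\Phi_S$ such that, whenever $x_i>0$,*
$$d_i(x)=\prod_{S\ni i}\Phi_S(x_S). \tag{1.2}$$

A general admissible rule is specified by a function of $p$ variables. A second loss reduces this to finitely many functions of one variable. The simplex symmetric rules are those with $\Phi_{\{i\}}(t)=t$ and one further factor, for $S=\{1,\dots,p\}$.

For other pairs of exponents the problem is analytic, and we use a growth condition.

**Assumption G.** *There is a constant $C$ such that $\prod_{t=0}^{n-1}d_i(\mathbf 2+te_i)\le C^n n!$ for all $i$ and $n\ge1$.*

This holds if $d_i(x)\le C(1+|x|)$, and so under Johnstone's Assumption A. It also holds for the $L_{-1}$ Bayes rule of every proper prior. The main result is that rigidity has a sharp range.

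**1.2. Theorem.** *Let $0\le k<l$ be real.*

(a) *Suppose $l-k\le2$. If $d$ satisfies* (1.1) *and Assumption G and is admissible for $L_{-k}$ and $L_{-l}$, then* (1.2) *holds for all $x\ge\mathbf 2$.*

(b) *Suppose $l-k>2$. There is an estimator satisfying* (1.1) *and Assumption G which is proper Bayes and admissible for both losses, and which is not of the form* (1.2) *on any translate of $\mathbb Z_+^p$.*

When all the losses are imposed, the factors acquire a probabilistic meaning. For a prior $P$, put $p_x=\int e^{-\Lambda}\lambda^xP(d\lambda)$. As in Johnstone (1986), let $d_{P,i}(x)=p_x/p_{x-e_i}$ if $x_i>0$, and $d_{P,i}(x)=0$ if $x_i=0$.

**1.3. Theorem.** (a) *If $d$ satisfies* (1.1) *and Assumption G and is admissible for $L_{-k}$ for every integer $k\ge0$, then* (1.2) *holds on $\{x\ge\mathbf 2\}$ with factors that are one-dimensional generalized Bayes rules. That is, for some measures $\rho_S$ on $(0,\infty)$,*
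$$\Phi_S(t)=\int\xi^{t+1}\rho_S(d\xi)\Big/\int\xi^{t}\rho_S(d\xi).$$

(b) *Let $P$ be a probability measure on $(0,\infty)^p$ with $\int\Lambda^n\,dP<\infty$ for all $n$. The following are equivalent:*

(i) *$d_P$ is admissible for $L_{-k}$ for every real $k\ge0$;*

(ii) *$d_P$ is admissible for $L_{-k}$ for every integer $k\ge0$;*

(iii) *the posterior distribution given $X=0$ is the law of a vector $\lambda_i=\prod_{S\ni i}\xi_S$, where the $\xi_S$ are independent positive variables, possibly constant.*

Under (iii) the effects $\xi_S$ are independent given any $x$, and each is updated through its own total $x_S$. For these priors, therefore, this is the only way of sharing information between coordinates that survives every change of $k$.

It remains to ask which product rules are admissible for a given loss. We settle this for the natural extension of the Clevenson–Zidek family. Take sets $S_1,\dots,S_r$, not necessarily distinct, and constants $c_1,\dots,c_r>0$, and put
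$$d_i(x)=x_i\prod_{a:\,i\in S_a}\frac{x_{S_a}}{x_{S_a}+c_a},\qquad \omega(T)=k(|T|-1)-\sum_{a:\,S_a\cap T\ne\emptyset}c_a. \tag{1.3}$$

**1.4. Theorem.** *Let $p\ge1$ and let $k\ge0$ be an integer. The rule* (1.3) *is admissible for $L_{-k}$ if and only if $\omega(T)\le0$ for every $T$, and there is no chain $T_1\subsetneq T_2\subsetneq T_3$ with $\omega(T_1)=\omega(T_2)=\omega(T_3)=0$. These conditions are sufficient for every real $k\ge0$.*

The number three comes from Pólya's theorem, applied to the birth and death chain in logarithmic coordinates.

Section 2 contains the decision theoretic tools and the proof of Theorem 1.1. Theorems 1.2, 1.3 and 1.4 are proved in Sects. 3, 4 and 5. We do not decide whether Assumption G can be removed from Theorem 1.2(a), nor what happens there when some count is 0 or 1.

## § 2. Quotient Representations

For a measure $Q$ on $(0,\infty)^p$ and real $y$, put $q(y)=\int e^{-\Lambda}\lambda^y\,dQ$. If $Q$ has finite support, its Bayes rule for $L_{-k}$ is
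$$d_{Q,i}(x)=q(x+(1-k)e_i)/q(x-ke_i),$$
and the integrated risk of $d$ exceeds that of $d_Q$ by
$$\sum_{i,x}\,[d_i(x)-d_{Q,i}(x)]^2\,q(x-ke_i)/x!. \tag{2.1}$$
We begin with the condition of Stein (1955) and LeCam (1955), including a proof to cover all real $k$.

**2.1. Lemma.** *If $d$ is admissible for $L_{-k}$, there are finitely supported $Q_n$ with $Q_n(\{\mathbf 1\})\ge1$ for which* (2.1) *tends to zero. In particular $d_{Q_n}\to d$ pointwise.*

*Proof.* The $[0,\infty]^p$-valued rules form a compact space on which the risks are lower semicontinuous. Fix $\varepsilon>0$. By admissibility and compactness there are $\eta>0$ and finitely many points $\lambda^{(j)}$ such that the constraints $R(\lambda^{(j)},d')\le R(\lambda^{(j)},d)+\eta$ imply $R(\mathbf 1,d')>R(\mathbf 1,d)-\varepsilon$. The constraints are convex, and $d$ satisfies them strictly. Lagrange multipliers $w_j\ge0$ therefore exist, and for $Q=\delta_{\mathbf 1}+\sum w_j\delta_{\lambda^{(j)}}$ the sum (2.1) is at most $\varepsilon$. Pointwise convergence follows because $q_n\ge e^{-p}$. □

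Let $D_i$ denote the forward difference in $x_i$. The next lemma is a relative of the Ore–Sato theorem on hypergeometric terms.

**2.2. Lemma.** (a) *If $\psi:\mathbb Z_+^p\to\mathbb R$ satisfies $D_iD_j\psi(y+e_i)=D_iD_j\psi(y+e_j)$ for all $y$ and $i\ne j$, then $\psi(x)=\sum_Sf_S(x_S)$ for some functions $f_S$.*

(b) *If $\psi$ is real-analytic near $[0,\infty)^p$ and*
$$\partial_i\partial_j(\partial_i-\partial_j)\psi=0\qquad(i\ne j), \tag{2.2}$$
*the same conclusion holds on $[0,\infty)^p$, with $f_S$ real-analytic on $[0,\infty)$.*

*Proof.* Put $D_T=\prod_{i\in T}D_i$. Telescoping in each coordinate gives
$$\psi(x)=\psi(0)+\sum_T\sum_tD_T\psi(t),$$
where $t$ vanishes off $T$ and $0\le t_i<x_i$ for $i\in T$. For $t$ vanishing off $T$, the hypothesis makes $D_T\psi(t)$ a function of $|t|$. Write this function as the $|T|$-th difference of some $g_T$. The inner sum then telescopes to $\sum_{S\subset T}(-1)^{|T|-|S|}g_T(x_S)$ plus a constant. For (b), replace differences and sums by derivatives and integrals. □

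*Proof of Theorem 1.1.* Lemma 2.1 with $k=1$, together with (1.1), shows that $q_n(x)/q_n(0)$ has a finite positive limit $e^{\psi(x)}$ on $\mathbb Z_+^p$, and that $\log d_i(x)=D_i\psi(x-e_i)$ for $x_i>0$. Every Bayes rule for $L_0$, and hence every limit of such rules, satisfies
$$d_i(x)\,d_j(x+e_i)=d_j(x)\,d_i(x+e_j).$$
At $x=y+e_i+e_j$ this is the hypothesis of Lemma 2.2(a). Take $\Phi_S(t)=\exp\{f_S(t)-f_S(t-1)\}$. □

For real $k$ we need the moments as analytic functions. Let $U_k$ be the convex hull of the open orthants $\{x>\mathbf 1-ke_i\}$. Thus $U_0=\{x>\mathbf 1\}$, and $U_k=\{x:\sum(1-x_i)^+<k\}$ for $k>0$. Write $M(t)=t\log(1+t)$, and let $\mathrm i$ be the imaginary unit.

**2.3. Lemma.** *If $d$ satisfies* (1.1) *and is admissible for $L_{-k}$, there is a nonzero measure $\nu_k$ on $(0,\infty)^p$ whose Mellin transform $F_k(x)=\int\lambda^x\,d\nu_k$ is finite on $U_k$ and satisfies*
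$$d_i(x)=F_k(x+(1-k)e_i)/F_k(x-ke_i),\qquad x\in\mathbb Z^p,\ x\ge\mathbf 2. \tag{2.3}$$
*Under Assumption G, any such transform satisfies*
$$\log|F_k(x+v+\mathrm iy)|\le M(|v|)+C(1+|v|),\qquad v\ge0,\ y\in\mathbb R^p, \tag{2.4}$$
*uniformly for $x$ in compact subsets of $U_k$.*

*Proof.* The functions $\log q_n$ are convex. Consider a line in direction $e_i$ through a lattice point $x\ge\mathbf 1$. By (1.1), the increments of $\log q_n$ between successive points $1-k,2-k,\dots$ of this line have finite limits. By convexity, the increment between any two points of the line with $i$-th coordinate at least $1-k$ is bounded in $n$.

Hence $\log q_n-\log q_n(\mathbf 2)$ is bounded in $n$ at each point $x-ke_i$, for lattice points $x\ge\mathbf 1$. It is therefore locally bounded above on $U_k$. Now $q_n(\mathbf 2+\cdot)/q_n(\mathbf 2)$ is the moment generating function of a probability law for $\log\lambda$. These laws are tight, and along a subsequence the generating functions converge on $U_k-\mathbf 2$ to that of the limit. This gives $F_k$ and (2.3).

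Put $\phi_k=\log F_k$. Assumption G and (2.3) give $F_k(\mathbf 2+(n-k)e_i)\le C'C^nn!$. By convexity, $\phi_k(\mathbf 2+v)\le M(|v|)+C(1+|v|)$, first on the axes and then for all $v\ge0$. For $x$ in a compact subset of $U_k$, write $x=(1-\delta)x'+\delta\mathbf 2$ with $x'$ in another such subset. Then
$$\phi_k(x+v)\le(1-\delta)\phi_k(x')+\delta\phi_k(\mathbf 2+v/\delta).$$
Since $|F_k(x+v+\mathrm iy)|\le F_k(x+v)$, (2.4) follows. □

Admissibility will be proved by the method of Blyth (1951), with the boundary treated as in Johnstone's Remark 2.1 and the stepwise procedures of Brown and Farrell (1985a). Let
$$I_k=\{(i,x):x_i\ge1\}\ \ (k\ge1),\qquad I_k=\{(i,x):x\ge\mathbf 1\}\ \ (k<1).$$
Let $\Delta_k(d,Q)$ be the sum (2.1) restricted to $I_k$.

**2.4. Lemma.** *Let $p\ge1$, and let $d_i(x)=0$ whenever $x_i=0$. If $k<1$ and $p>1$, assume that for each $j$ the restriction of $(d_i)_{i\ne j}$ to $\{x_j=0\}$ is admissible for $L_{-k}$ in dimension $p-1$. Suppose that $0\ne Q_1\le Q_2\le\dots$ satisfy $q_n(x-ke_i)<\infty$ on $I_k$,*
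$$\sum_{I_k}q_n(x+(2-k)e_i)/x!<\infty, \tag{2.5}$$
*and $\Delta_k(d,Q_n)\to0$. Then $d$ is admissible for $L_{-k}$.*

*Proof.* Suppose $R(\cdot,d')\le R(\cdot,d)$, and let $\lambda_j\to0$ with the other means fixed. If $k\ge1$, then $\lambda_j^kR(\lambda,d)\to0$, so Fatou's lemma gives $d'_j=0$ on $\{x_j=0\}$.

If $k<1$, then $R(\lambda,d)$ tends to the risk of the restricted rule. The lower limit of $R(\lambda,d')$ is at least the risk of the restriction of $d'$, plus the expectation of $(d'_j)^2$ on the face. Admissibility on the face and strict convexity give $d'=d$ there.

In both cases $d'=d$ off $I_k$. By (2.5), the part of an integrated risk that comes from $I_k$ is $\Delta_k$ plus a finite constant. So $\Delta_k(d',Q_n)\le\Delta_k(d,Q_n)$, and
$$\sum_{I_k}[d_i'(x)-d_i(x)]^2q_1(x-ke_i)/x!\le4\Delta_k(d,Q_n)\to0 .\qquad\square$$

## § 3. The Critical Distance between Two Losses

We first indicate informally where the number 2 comes from. Two losses at distance $s$ make $\partial_i\partial_j\log F_k$ periodic, with period $s$, in the direction $e_i-e_j$. We want it to be constant in that direction. A true oscillation of period $s$ grows like $e^{2\pi|y|/s}$ in the corresponding imaginary direction, whereas a Mellin transform is bounded there. The growth must be cancelled by factors depending on $x_i$ or $x_j$ alone. Under Assumption G these can supply no more decay than $\Gamma(x_i)\Gamma(x_j)$, which is about $e^{-\pi|y|}$.

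### *3.1. A Uniqueness Lemma*

The following is a subharmonic form of the classical theorems of Watson and Carlson; see Mandelbrojt (1952). Throughout, $z=t+\mathrm iy$.

**3.1. Lemma.** (a) *If $W$ is subharmonic or identically $-\infty$ on $\{t>0\}$ and*
$$W(z)\le2M(t)+C(1+t)-\pi|y|,$$
*then $W\equiv-\infty$.*

(b) *If $H$ is holomorphic near $\{t\ge0\}$, vanishes at $0,1,2,\dots$, and satisfies $\log|H(z)|\le2M(t)+C(1+t)$, then $H\equiv0$.*

*Proof.* We have $M(t)\le t\log t+1$ and $\operatorname{Re}(z\log z)\ge t\log|z|-\pi|y|/2$. Therefore
$$V=W-2\operatorname{Re}(z\log z)-C(1+t)-2\le2t\log(t/|z|).$$
For $a>0$, the function $V+at$ is nonpositive on the two rays $t=e^{-a/2}|z|$, and is at most $a|z|$ between them. The sector has opening less than $\pi$, so $V+at\le0$ in it by the Phragmén–Lindelöf principle. Let $a\to\infty$.

For (b), apply (a) to $\log|H(z)/\sin\pi z|$ on $\{t>1/2\}$, using the maximum principle on small discs about the integers. □

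### *3.2. Periodicity Implies Constancy*

**3.2. Proposition.** *Let $\Pi=\{\operatorname{Re}z>-3\}$. Let $F$ be holomorphic on $\Pi\times\Pi$ and positive at real points, with*
$$\log|F(z_1,z_2)|\le2M(u)+C(1+u),\qquad u=(\operatorname{Re}z_1)^++(\operatorname{Re}z_2)^+.$$
*Suppose that $\phi=\log F$ satisfies*
$$\partial_1\partial_2\phi(x_1+1,x_2)=\partial_1\partial_2\phi(x_1,x_2+1)$$
*at real points. Then $\partial_1\partial_2(\partial_1-\partial_2)\phi=0$.*

*Proof.* 1°. *Factorization.* We show that
$$F(z_1,z_2)=f(z_1)\,g(z_2)\,K(z_1+z_2,z_2), \tag{3.1}$$
where $f,g$ are holomorphic on $\Pi$, $K(z,w)$ is holomorphic on $\Pi\times\mathbb C$ with period 1 in $w$, and all three are positive at real points.

The points $\zeta$ for which $F$ vanishes on the whole line $\{z_1=\zeta\}$ form a discrete set. It avoids the real axis and is symmetric about it, with multiplicities. By Weierstrass's theorem there is a holomorphic $f_0$, positive on the reals, with exactly these zeros and multiplicities. Define $g_0$ similarly, and put $F_0=F/(f_0g_0)$. This function vanishes identically on no line parallel to an axis.

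The hypothesis and analytic continuation give
$$F_0(z_1+1,z_2)/F_0(z_1,z_2+1)=\alpha(z_1)/\beta(z_2),$$
with $\alpha,\beta$ meromorphic on $\Pi$ and positive on the reals. A zero or pole of either would make $F_0$ vanish on such a line. So $\log\alpha$ and $\log\beta$ are holomorphic.

For $h$ holomorphic on $\Pi$, the equation $A(\zeta+1)-A(\zeta)=h(\zeta)$ has a holomorphic solution. Indeed, let $\chi$ be smooth, equal to 0 for $\operatorname{Re}\zeta\le0$ and to 1 for $\operatorname{Re}\zeta\ge1$. Then
$$\tilde A(\zeta)=\sum_{n\ge1}(\chi h)(\zeta-n)-\sum_{n\ge0}((1-\chi)h)(\zeta+n)$$
is a smooth solution, and $\bar\partial\tilde A$ is periodic. Subtract a periodic solution of $\bar\partial B=\bar\partial\tilde A$, which exists because $\mathbb C/\mathbb Z$ is conformally a plane domain. If $h$ is real on the reals, symmetrization makes $A$ so.

Take such solutions $A_1,A_2$ for $h=\log\alpha,\log\beta$, and put $f=f_0e^{A_1}$, $g=g_0e^{A_2}$. Then $F/(fg)$ is invariant under translation by $(1,-1)$. It extends by periodicity to the required $K$.

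2°. *The zeros of $K$.* Introduce the Jensen mean
$$N(z,\eta)=\int_0^1\log|K(z,\tau+\mathrm i\eta)|\,d\tau,\qquad N_\pm(z)=\inf_\eta\{N(z,\eta)\mp2\pi\eta\}.$$
We use the minimum principle of Kiselman (1978): if a plurisubharmonic function on $\Pi\times\mathbb C$ does not depend on $\operatorname{Re}w$, its infimum over $w$ is subharmonic or identically $-\infty$. This applies to $N(z,\operatorname{Im}w)\mp2\pi\operatorname{Im}w$, and so to $N_\pm$. By conjugation, $N_-(z)=N_+(\bar z)$.

Taking $\eta=y$ in one infimum and $\eta=0$ in the other, according to the sign of $y$, we get
$$N_+(z)+N_-(z)\le N(z,0)+N(z,y)-2\pi|y|.$$
Evaluate $N(z,0)$ along $w=\tau$ and $N(z,y)$ along $w=z-\tau$, and insert (3.1). For $t>0$ this gives
$$\begin{aligned}W(z)&:=N_+(z)+N_-(z)+\int_0^1\log|f(z-\tau)g(z-\tau)|\,d\tau\\&\le\int_0^1\log|F(z-\tau,\tau)F(\tau,z-\tau)|\,d\tau+C-2\pi|y|\\&\le4M(t)+C(1+t)-2\pi|y|.\end{aligned}$$
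Lemma 3.1(a) applies to $W/2$. The integral in the definition of $W$ is a finite subharmonic function. Hence $N_+$ and $N_-$ are identically $-\infty$ on $\{t>0\}$.

For $z$ outside a discrete set, $K(z,\cdot)\not\equiv0$. By Jensen's formula, $N(z,\cdot)$ is then convex and piecewise linear, with corners exactly at the heights of the zeros of $K(z,\cdot)$. At other heights its slope is $-2\pi$ times the winding number of $\tau\mapsto K(z,\tau+\mathrm i\eta)$, $0\le\tau\le1$.

Since $N_\pm(z)=-\infty$, the interval spanned by the slopes contains neither $2\pi$ nor $-2\pi$. So the slopes are all $0$, or all at least $4\pi$, or all at most $-4\pi$. One slope determines the alternative, and winding numbers are stable under small changes of $z$. The alternative is therefore constant on the half plane less the discrete set, which is connected. For real $z$, positivity gives the first alternative.

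Thus the zero set of $K$ over $\{t>0\}$ consists of whole lines $\{z=\text{const}\}$, and the winding numbers vanish. Consequently
$$K(z,w)=K(z,0)\,e^{\kappa(z,w)},$$
where $\kappa$ is holomorphic on $\{t>0\}\times\mathbb C$, periodic in $w$, and real at real points.

3°. *The exponent $\kappa$.* Fix $h\in(0,1)$, let $\sigma_j$ be translation of $z_j$ by $h$, and put
$$\mathcal D=(\sigma_1-1)(\sigma_2-1)(\sigma_1-\sigma_2).$$
This operator annihilates functions of $z_1$, of $z_2$ and of $z_1+z_2$. So at real points $\mathcal D\phi$ equals $E=\mathcal D\kappa$. The function $E(z,w)$ is holomorphic and periodic in $w$. Its mean over a period is zero, because the mean of $\kappa$ depends on $z$ alone. Also $e^E=U/V$, where $U$ and $V$ are each products of three real translates of $F$.

Fix $\tau\in[0,1]$, and restrict these functions to either of the lines $(z_1,z_2)=(z-\tau,\tau)$ and $(z_1,z_2)=(\tau,z-\tau)$. The constants below are uniform in $\tau$. On the disc $|z-R|<R$, $R\ge1$, both $\log|U|$ and $\log|V|$ are at most $CR^2$. Hence
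$$|\operatorname{Re}E|\le2CR^2-\log|U|-\log|V|.$$
The left side is subharmonic and the right side is superharmonic. So the left side has a harmonic majorant on the disc whose value at $z=1$ is at most $C'R^2$.

If $t\ge1$ and $R=|z|^2$, both $z$ and $1$ lie in the disc at distance at least $1/2$ from its boundary. Harnack's inequality gives $|\operatorname{Re}E|\le C|z|^8$. Estimating the derivative and integrating from $z=2$, we obtain $|E|\le C|z|^9$ for $t\ge2$, on both lines.

Let $c_n(z)$ be the coefficient of $e^{2\pi\mathrm inw}$ in $E$. Computing it along $w=\tau$ and along $w=z-\tau$ gives
$$|c_n(z)|\le C|z|^9\min(1,e^{2\pi ny}),\qquad\text{so}\qquad|z^{-9}e^{\pi\mathrm inz}c_n(z)|\le Ce^{-\pi|ny|}.$$
By Lemma 3.1(a), $c_n=0$ for $n\ne0$. We already know that $c_0=0$. Hence $\mathcal D\phi=0$. Divide by $h^3$ and let $h\to0$. □

### *3.3. Proof of Theorem 1.2(a)*

Let $d$ be admissible for $L_{-k}$ and $L_{-m}$, with $m\ge0$ arbitrary for the moment. By (2.3), the function
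$$F_k(x+(1-k)e_i)F_m(x-me_i)-F_m(x+(1-m)e_i)F_k(x-ke_i)$$
vanishes at the lattice points $x\ge\mathbf 2$. By (2.4) and Lemma 3.1(b), used in one variable after another, it vanishes for all real $x>\mathbf 1$.

So the ratio $r(x)=F_k(x-ke_i)/F_m(x-me_i)$ has period 1 in $x_i$. Apply Lemma 3.1(b) again, to
$$z\mapsto F_k(x+(z-k)e_i)-r(x)F_m(x+(z-m)e_i).$$
It shows that $r$ does not depend on $x_i$. In terms of $\phi_m=\log F_m$,
$$\partial_i\phi_k(x-ke_i)=\partial_i\phi_m(x-me_i),\qquad x>\mathbf 1. \tag{3.2}$$

Now take $m=l$ and $s=l-k$. Differentiating (3.2) in $x_j$, and using the symmetry in $i$ and $j$, we get
$$\partial_i\partial_j\phi_k(x+se_i)=\partial_i\partial_j\phi_l(x)=\partial_i\partial_j\phi_k(x+se_j),\qquad x>\mathbf 1 .$$
For $x^0\ge8\cdot\mathbf 1$, the function $F(z_1,z_2)=F_k(x^0+sz_1e_i+sz_2e_j)$ satisfies the hypotheses of Proposition 3.2. The growth bound follows from (2.4) because $s\le2$. By analyticity, $\phi_k$ satisfies (2.2) throughout $U_k$.

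Since $U_k$ is convex, it follows that $\partial_i\partial_j\phi_k(x-ke_i)=\partial_i\partial_j\phi_k(x-ke_j)$ for $x>\mathbf 1$. So there is a real-analytic $\psi$ on $\{x>\mathbf 1\}$ with $\partial_i\psi(x)=\partial_i\phi_k(x-ke_i)$ for every $i$. It too satisfies (2.2). Lemma 2.2(b) gives
$$\psi(x)=\sum_Sf_S(x_S),\qquad x\ge\mathbf 2, \tag{3.3}$$
with $f_S$ real-analytic on $[2|S|,\infty)$. By (2.3), $\log d_i(x)=\psi(x+e_i)-\psi(x)$. This is (1.2), with $\Phi_S(t)=\exp\{f_S(t+1)-f_S(t)\}$. □

**3.3. Remark.** Suppose also that $d$ is admissible for $L_{-m}$. For any real-analytic $f_S$ satisfying (3.3), equation (3.2) gives $\partial_i\phi_m(x)=\sum_{S\ni i}f_S'(x_S+m)$ for $x>\mathbf 2$. By analytic continuation,
$$\phi_m(x)=\sum_Sf_S(x_S+m)+\text{const}\quad\text{on}\quad\Omega_m=\{x:x_S+m>2|S|\text{ for all }S\}. \tag{3.4}$$
The set $\Omega_m$ is convex, and it lies in $U_m$, as one sees by taking $S=\{i:x_i<2\}$.

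### *3.4. Proof of Theorem 1.2(b)*

Let $p=2$. Put $\theta=\pi/(l-k)<\pi/2$, $b=\cos\theta$ and $\varepsilon=b^{l+2}/2$, and let $\varepsilon_k=\varepsilon$, $\varepsilon_l=-\varepsilon$. For $m\in\{k,l\}$ consider the finite positive measure
$$P_m(d\lambda)=(\lambda_1\lambda_2)^me^{-\Lambda}\big[1+\varepsilon_mb^{-m-2}\cos\big(2(\lambda_1-\lambda_2)\tan\theta\big)\big]\,d\lambda .$$
Since $1-\mathrm i\tan\theta=e^{-\mathrm i\theta}/b$, the Mellin transform of $e^{-\Lambda}P_m$ is a constant multiple of
$$2^{-|x|}\,\Gamma(x_1+m+1)\,\Gamma(x_2+m+1)\,\big[1+\varepsilon_mb^{|x|+m}\cos\theta(x_1-x_2)\big].$$
At $x-me_1$ and $x-me_2$ the bracket equals $1+\varepsilon_mb^{|x|}\cos\theta(x_1-x_2\mp m)$. This is the same for $m=k$ and $m=l$, because $\theta(l-k)=\pi$.

So one rule $d$ is Bayes for $P_k$ under $L_{-k}$ and for $P_l$ under $L_{-l}$. Both Bayes risks are finite and the Bayes rule is unique, so $d$ is admissible for both losses. Its first component is
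$$d_1(x)=\frac{x_1+1}{2}\,\frac{J(x+e_1)}{J(x)},\qquad J(x)=1+\varepsilon b^{|x|}\cos\theta(x_1-x_2-k),$$
and the second is similar. As $1/2\le J\le3/2$, (1.1) and Assumption G hold.

Under (1.2), $D_2\log d_1$ would depend on $|x|$ only. But
$$D_2\log d_1(x)=\varepsilon\,b^{|x|}\sin^2\theta\,\cos\theta(x_1-x_2-k)+O(b^{2|x|}).$$
Since $0<2\theta<\pi$, the cosine is not constant on $x_1-x_2\in\{0,2,4\}$. Letting $|x|\to\infty$ through even values gives a contradiction. For $p>2$, adjoin independent coordinates with priors $\lambda_j^me^{-\lambda_j}d\lambda_j$. □

## § 4. Independent Effects

The idea is to use (3.4) at points where $x_S+k$ stays fixed while every other total $x_{S'}+k$ is large. The other factors then become degenerate, and positivity passes to the remaining one. The $f_S$ in (3.3) are not unique, so they must first be normalized. The differencing used for this is that of the Darmois–Skitovich theorem (Kagan, Linnik and Rao, 1973).

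**4.1. Lemma.** *Under the hypotheses of Theorem* 1.3(a), *the $f_S$ in* (3.3) *can be chosen so that $\int_N^{4N}|f_S''|=O(\log N)$ as $N\to\infty$.*

*Proof.* Up to a constant, $\psi=\phi_0$. So $\psi$ is convex, and $|\psi(x)|=O(|x|\log|x|)$ on $\{x\ge\mathbf 2\}$ by (2.4). On the box $B_N=[N/4p,\,8N]^p$, convexity gives $\partial_i\psi=O(\log N)$. Hence the nonnegative function
$$H(x)=\sum_i\partial_i^2\psi(x)=\sum_S|S|f_S''(x_S)$$
has mean $O(N^{-1}\log N)$ on $B_N$.

Fix $S$. For each of the $r=2^p-2$ sets $S'\ne S$, choose a vector whose sum over $S'$ is 0 and whose sum over $S$ is 1. Difference $H$ successively along $h$ times these vectors. What remains is $|S|\,\delta_h^rf_S''(x_S)$, where $\delta_h$ is the difference with step $h$.

Now average over $[N/2p,\,5N]^p$. There $x_S$ has density at least $c/N$ on $[N,4N]$. For a small fixed $\epsilon>0$ we obtain
$$\sup_{0<h\le\epsilon N}\int_N^{4N}|\delta_h^rf_S''|=O(\log N).$$
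Whitney's inequality in $L^1$ (DeVore and Lorentz, 1993, Chap. 6, § 4) bounds the distance from $f_S''$ to the polynomials of degree less than $r$, in $L^1[N,4N]$, by a constant times this supremum. Let $\pi_N$ be a best approximating polynomial.

Comparison on $[2N,4N]$ shows that the coefficient of $t^j$ in $\pi_{2N}-\pi_N$ is $O(N^{-j-1}\log N)$. So $\pi_N$ converges along powers of 2 to a polynomial $\pi_S$, and
$$\int_N^{4N}|f_S''-\pi_S|=O(\log N).$$
The entries of the Hessian of $\psi$ are bounded by $H$. Therefore each polynomial $\sum_{S\ni i,j}\pi_S(x_S)$ has mean modulus tending to zero on $B_N$, and must vanish. It follows that subtracting a second primitive of $\pi_S$ from each $f_S$ changes the sum (3.3) by an affine function. That function can be restored to the terms with $|S|=1$. □

*Proof of Theorem 1.3(a).* Normalize the $f_S$ as in Lemma 4.1. Fix $S$, an index $i\in S$, and $t_0>2|S|$. Let $w_j=1/|S|$ for $j\in S$ and $w_j=-1$ otherwise. Then $w_S=1$, and $w_{S'}\le1-1/p$ for $S'\ne S$.

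Let $v$ be uniformly distributed on a small ball about 0 in the hyperplane $\{v_S=0\}$. For a large integer $k$, put $x=t_0e_i-k(w+v)$. Then $x_S+k=t_0$. For $S'\ne S$, the variable $t_{S'}=x_{S'}+k$ lies in $[k/2p,\,(p+2)k]$ and has density $O(1/k)$. In particular $x\in\Omega_k$. By Lemma 4.1, the expectation of
$$\sum_{S'\ne S}\int_0^{\sqrt k}|f_{S'}''(t_{S'}+\tau)|\,d\tau$$
is $O(k^{-1/2}\log k)$. Choose points $x=x^{(k)}$ along which this sum tends to zero.

Put $b_k=\sum f'_{S'}(t_{S'})$, the sum being over $S'\ne S$ with $i\in S'$. By (3.4), for every $\tau\ge0$,
$$e^{-b_k\tau}\,\frac{F_k(x^{(k)}+\tau e_i)}{F_k(x^{(k)})}\longrightarrow\exp\{f_S(t_0+\tau)-f_S(t_0)\}.$$
The left side is the Mellin transform of a positive measure on $(0,\infty)$. By the continuity theorem, so is the limit, for $\tau>0$. As $t_0$ is arbitrary, uniqueness of transforms gives a single measure $\rho_S$ with
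$$e^{f_S(t)}=\int\xi^t\rho_S(d\xi) \tag{4.1}$$
for $t>2|S|$. Monotone convergence extends this to $t=2|S|$. □

*Proof of Theorem 1.3(b).* We have $c^{|x|+1}\le p_x\le x!$ for some $c>0$. This gives (1.1) and Assumption G. By log-convexity, with $n=|x|$,
$$d_{P,i}(x)\le(p_{x+(n-1)e_i}/p_{x-e_i})^{1/n}\le Cn^2,$$
so the risk is finite. Clearly (i) implies (ii).

(ii)⇒(iii). In the preceding arguments we may take $\nu_1=e^{-\Lambda}P$, since it has the properties listed in Lemma 2.3. By (3.4), (4.1) and uniqueness of Mellin transforms, $\nu_1$ is a multiple of the image of $\prod_S\xi_S\rho_S(d\xi_S)$ under the map $\lambda_i=\prod_{S\ni i}\xi_S$. Since $\nu_1$ is finite, so is each factor. Normalizing gives (iii).

(iii)⇒(i). We use induction on $p\ge1$. Put $m_S(t)=E\xi_S^t$. Then $p_x=p_0\prod_Sm_S(x_S)$, so $m_S$ is finite on $[0,\infty)$. The restriction of $d_P$ to $\{x_j=0\}$ is the rule of the marginal of $e^{-\lambda_j}P$. After normalization this prior has all moments and satisfies (iii), with effects $\xi_S\xi_{S\cup\{j\}}$. So the face condition of Lemma 2.4 holds.

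Define $Q$ by letting $e^{-\Lambda}Q$ be the image of the law of the $\xi_S$, weighted by $\prod_S\xi_S^{k-1}$. Then $q(y)=\prod_Sm_S(y_S+k-1)$. For $(i,x)\in I_k$, all the arguments occurring in $q(x-ke_i)$ are nonnegative, and
$$d_{Q,i}(x)=\prod_{S\ni i}\frac{m_S(x_S)}{m_S(x_S-1)}=d_{P,i}(x).$$
Thus $\Delta_k(d_P,Q)=0$.

By log-convexity, $m_S(t)\le Cm_S(t+a)$ for $t\ge0$ and $a$ in a bounded subset of $[0,\infty)$. With $n=\lceil k\rceil+1$, the sum (2.5) is therefore at most a constant times
$$\sum_xp_{x+n\mathbf 1}/x!=\int\lambda^{n\mathbf 1}\,dP<\infty .$$
Lemma 2.4 applies with the constant sequence $Q$. □

## § 5. Recurrence and Power Counting

Let $d$ be the rule (1.3). With $B$ the beta function, put
$$F(y)=\prod_j\Gamma(y_j+k)\prod_aB(y_{S_a}+k,c_a).$$
For $(i,x)\in I_k$ and $y=x-ke_i$, we have $d_i(x)=F(y+e_i)/F(y)$. For $n\in\mathbb Z_+^p$ define
$$\hat\omega(n)=k\Big(\sum_jn_j-\max_jn_j\Big)-\sum_ac_a\max_{j\in S_a}n_j .$$
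Every nonzero $n$ is uniquely a sum $\sum_\ell m_\ell\mathbf 1_{T_\ell}$, with positive integers $m_\ell$ and a strictly increasing chain of sets $T_\ell$. For such a sum,
$$\max_jn_j=\sum_\ell m_\ell,\qquad\hat\omega(n)=\sum_\ell m_\ell\,\omega(T_\ell). \tag{5.1}$$
The reduction to subsets resembles the power counting of Weinberg (1960).

*Proof of Theorem 1.4.* 1°. *Necessity.* Let $k$ be an integer, let $Q$ be one of the measures of Lemma 2.1, and put $u=(q/F)^{1/2}$ on the lattice points $y\ge\mathbf 1$. Then $u(\mathbf 1)$ is bounded below independently of $Q$. Also $u\to0$ at infinity, because $q$ grows at most exponentially.

As in the proof of Johnstone's Theorem 1.2, the term of (2.1) at $x=y+ke_i$ equals $a_i(y)[D_i(u^2)]^2/u^2$, which is at least $a_i(y)(D_iu)^2$. Here
$$a_i(y)=\frac{F(y+e_i)^2}{F(y)\,(y+ke_i)!}\asymp y_i^{2-k}\prod_jy_j^{k-1}\prod_ay_{S_a}^{-c_a}.$$
For $k=1$ these are the transition rates of his chain. So (2.1) is at least the energy $\mathcal E=\sum_{i,y}a_i(y)(D_iu)^2$.

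Let $\bar u(n)$ be the mean of $u$ on the dyadic box $C_n=\prod_j[2^{n_j},2^{n_j+1})$. The Cauchy–Schwarz inequality along lines in direction $e_i$ gives
$$[D_i\bar u(n)]^2\le C\,4^{n_i}|C_n|^{-1}\sum_{C_n\cup C_{n+e_i}}(D_iu)^2 .$$
Since $n_i\le\max_jn_j$, it follows that
$$\mathcal E\ge c\sum_{i,n}2^{\hat\omega(n)}[D_i\bar u(n)]^2. \tag{5.2}$$
Also $\bar u(0)=u(\mathbf 1)$, and $\bar u\to0$ at infinity.

Join $n$ to $n+\mathbf 1_T$ by a monotone lattice path. Along it $\hat\omega$ changes by a bounded amount, and each edge is used by boundedly many such paths. If $\omega(T)>0$, then (5.1) and (5.2) give
$$\mathcal E\ge c\sum_m2^{m\omega(T)}\big[\bar u((m+1)\mathbf 1_T)-\bar u(m\mathbf 1_T)\big]^2\ge c'\bar u(0)^2 .$$
If instead $\omega$ vanishes on a chain of three sets, then (5.2) dominates a multiple of the unweighted Dirichlet sum of $m\mapsto\bar u(\sum_\ell m_\ell\mathbf 1_{T_\ell})$ on $\mathbb Z_+^3$. Simple random walk on $\mathbb Z_+^3$ is transient, so again $\mathcal E\ge c'\bar u(0)^2$. In either case (2.1) cannot tend to zero, and $d$ is inadmissible.

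2°. *Sufficiency.* Let $k\ge0$ be real. The restriction of $d$ to $\{x_j=0\}$ is again of the form (1.3), with the same values of $\omega(T)$ for $T\not\ni j$. By induction on $p$, the face condition of Lemma 2.4 holds.

We use a cut-off in the manner of Brown and Hwang (1982), applied to latent gamma variables. Put $\lambda_j=\gamma_j\prod_{a:\,j\in S_a}\beta_a$, with $\gamma_j>0$ and $0<\beta_a<1$. Let $e^{-\Lambda}Q$ be the image of
$$u(\gamma)^2\prod_j\gamma_j^{k-1}e^{-\gamma_j}d\gamma_j\prod_a\beta_a^{k-1}(1-\beta_a)^{c_a-1}d\beta_a .$$
Here $u(\gamma)=v(\log_2\max_j\gamma_j)$, where $v=1$ on $(-\infty,0]$ and
$$v(t)=\big(1-\log(1+t)/\log N\big)^+,\qquad t\ge0.$$
These measures increase with $N$.

Let $(i,x)\in I_k$ and $y=x-ke_i$. Write $E_y$ for expectation when the $\gamma_j$ are independent gamma variables with shapes $y_j+k$. Then $q(y)=F(y)E_yu^2$, and $\gamma_i$ has shape $x_i$. Integration by parts gives
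$$d_{Q,i}(x)-d_i(x)=\frac{d_i(x)}{x_i}\,\frac{E_y[(\gamma_i-x_i)u^2]}{E_yu^2}=\frac{d_i(x)}{x_i}\,\frac{2E_y[u\,\gamma_i\partial_iu]}{E_yu^2}.$$
Since $d_i(x)\le x_i$, the corresponding term of $\Delta_k(d,Q)$ is at most
$$\frac{4F(y)}{x!}E_y(\gamma_i\partial_iu)^2\le C\prod_a(1+x_{S_a})^{-c_a}\int(\gamma_i\partial_iu)^2\,P_\gamma(X=x)\prod_{j\ne i}\gamma_j^k\prod_j\frac{d\gamma_j}{\gamma_j},$$
where $P_\gamma$ is the Poisson law with mean vector $\gamma$.

Now sum over $x$. A Poisson variable $Z$ with mean $\mu$ satisfies $E(1+Z)^{-c}\le C(1+\mu)^{-c}$ for each $c>0$. For $k<1$ we also use $P_\gamma(X\ge\mathbf 1)\le\prod_j(1\wedge\gamma_j)$. Hölder's inequality then gives, for all $k\ge0$,
$$\Delta_k(d,Q)\le C\sum_i\int(\gamma_i\partial_iu)^2\prod_{j\ne i}(1\wedge\gamma_j)^{1/2}(1\vee\gamma_j)^k\prod_a(1+\gamma_{S_a})^{-c_a}\prod_j\frac{d\gamma_j}{\gamma_j}.$$
The same calculation, with $\gamma_i^2u^2$ in place of $(\gamma_i\partial_iu)^2$, verifies (2.5), because $u$ has bounded support.

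The derivative $\partial_iu$ vanishes unless $\gamma_i$ is the largest coordinate and exceeds 1. Splitting the other coordinates dyadically, we obtain
$$\Delta_k(d,Q)\le C\int_0^\infty v'(t)^2\sum_{n:\,\max n_j=\lceil t\rceil}2^{\hat\omega(n)}\,dt .$$
Evaluate the inner sum by (5.1), one chain at a time. The sets with $\omega(T_\ell)<0$ contribute convergent geometric series. At most two sets in the chain have $\omega(T_\ell)=0$, and one multiplicity is determined by $\sum m_\ell=\lceil t\rceil$. The inner sum is therefore $O(1+t)$. Hence $\Delta_k(d,Q)\le C/\log N\to0$, and Lemma 2.4 applies. □

*Examples.* Throughout, $k\ge0$ is an integer.

1. For $d(x)=x$ we have $\omega(T)=k(|T|-1)$. When $k\ge1$ the rule is admissible only for $p=1$. When $k=0$ it is admissible exactly when there is no chain of three sets, that is, when $p\le2$. The thresholds of Clevenson–Zidek and of Peng thus correspond to the two clauses of the test.

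2. The rule $d(x)=x|x|/(|x|+c)$ is admissible for $L_{-k}$ if and only if $c\ge k(p-1)$. The case $k=1$ is in § 4 of Johnstone (1986). The value $c=2(p-1)$ is the end of Clevenson and Zidek's minimax range for $L_{-1}$. It gives a rule that is admissible for $L_0$, $L_{-1}$ and $L_{-2}$, but not for $L_{-3}$.

3. In an $I\times J$ table with $I,J\ge2$, shrink each cell by a row factor with constant $c$ and a column factor with constant $c'$. If $T$ meets $g$ rows and $h$ columns, then $\omega(T)\le k(gh-1)-cg-c'h$. This bound is bilinear in $(g,h)$. If it is nonpositive at $(I,J)$, it is negative at the other three corners of $[1,I]\times[1,J]$. So the rule is admissible if and only if $cI+c'J\ge k(IJ-1)$.

4. For $p=3$, $k=1$ and $d(x)=\big(x_1,\ x_2^2/(x_2+1),\ x_3^2/(x_3+1)\big)$, neither of Johnstone's comparison tests (1.8) and (1.9) applies. Here $\omega\le0$ everywhere, but $\omega$ vanishes on $\{1\}\subset\{1,2\}\subset\{1,2,3\}$. The rule is inadmissible.
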